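\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Error Bounds for the Cram\'er-Lundberg Approximation\\ of Bitcoin Confirmation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bitcoin confirmation times can be modelled by a batch-service queue with Poisson arrivals, Poisson blocks and i.i.d.\ transaction weights that are packed in order of arrival. G\"undlach, Stoepker, Kapodistria and Resing showed that, as the arrival rate and block size grow by a factor $n$, the confirmation time converges in distribution to a Cram\'er-Lundberg ruin time. Their theorem fixes the backlog $y$ and the load $c<1$, and gives no rate.

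We prove a non-asymptotic version for all backlogs, loads and weight distributions. Once $y$ and $c$ are corrected for unused block space, the Kolmogorov error is at most $C\sqrt{\varepsilon/\min(c,1)}$, where $\varepsilon$ is the size-biased mean weight as a fraction of a block and $C$ is an absolute constant. This order is optimal: for bounded weights and fixed $y$ and $c<1$, we find the exact $n^{-1/2}$ asymptotics of the Kolmogorov and total variation errors. For bounded weights and loads $c\le1$ bounded away from zero, we also determine when the uncorrected model is valid. With $\theta=\min\{(1+y)^2,(1+y)/(1-c)\}$, its total variation error vanishes if and only if $\theta=o(n)$. For non-lattice weights, its Kolmogorov error vanishes if and only if $\theta=o(n^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}
A Bitcoin user who wants a payment to go through within the hour has to decide what fee to offer. Miners take the best-paying transactions first, so the payment waits until a block clears everything that pays more. This waiting time is the \textit{confirmation time}. Choosing a fee amounts to evaluating its distribution function at the user's deadline, for each candidate fee.

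The pending transactions with a higher fee, which we simply call the \textit{mempool}, form a batch-service queue (BSQ). They arrive one at a time, have random weights, and leave in blocks of limited capacity. The Cram\'er-Lundberg (CL) model replaces the arrivals by a straight line and treats every block as full. It has two parameters: the initial backlog $y$, measured in blocks, and the load $c$. G\"undlach, Stoepker, Kapodistria and Resing \cite[Theorem 3.1]{GSKR} justified this replacement. When the arrival rate and the block size are multiplied by $n\to\infty$, with $y$ and $c<1$ fixed, the confirmation time of the BSQ converges in distribution to that of the CL model.

Their theorem leaves the size of the error open. Moreover, lowering the fee increases both $y$ and $c$, and may push $c$ beyond $1$. A comparison of fees therefore needs an approximation that is uniform in these parameters. Our contributions are the following.

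\begin{description}
\item[A uniform error bound.] We correct $y$ and $c$ for the space that is left unused in blocks. Under first-come-first-served packing, the Kolmogorov error of the corrected model is at most $C\sqrt{\varepsilon/\min(c,1)}$. Here $\varepsilon$ is the size-biased mean weight as a fraction of a block, so $\varepsilon\le1/n$ in the setting of \cite{GSKR}. The constant does not depend on the backlog, the load or the weight distribution. For bounded weights we also bound the error of the uncorrected model, under any packing rule that wastes at most one maximal transaction weight per block (Theorem \ref{thm:main}).

\item[The exact error.] In the setting of \cite[Theorem 3.1]{GSKR}, the convergence holds in total variation. Both the Kolmogorov and the total variation error are asymptotic to explicit positive multiples of $n^{-1/2}$ (Theorem \ref{thm:exact}).

\item[The range of validity.] Let the weights be bounded, and let $y$ and $c\in[c_0,1]$ depend on $n$, where $c_0>0$. The uncorrected model is accurate in total variation exactly when the typical confirmation time is $o(n)$. For non-lattice weights, it is accurate in Kolmogorov distance exactly when this time is $o(n^2)$ (Theorem \ref{thm:range}). For backlogs of order $n$ blocks, the unused space then changes the drift of the diffusion limit (Corollary \ref{cor:diff}).
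\end{description}

\subsection{Relation to the established literature}
The BSQ was applied to Bitcoin in \cite{KK}. For blocks that hold a fixed number of transactions, \cite{MMR} gives a transient analysis and \cite{SK} a stationary one with general block times. The CL description is due to Koops \cite{Koops} and was developed in \cite{GGKR}. The recent mempool model of \cite{KA} also has linear inflow. Exact results for the underlying first-passage problem are collected and extended in \cite{BKM}.

The closest work is \cite{GSKR}. We take from it the model with random weights and the interpretation of unused block space as the age of a renewal process. The saw-tooth shape of the CL density, which drives two of our theorems, is also pointed out there. We know of no earlier error bound for the passage from this BSQ to the CL model. Rates such as those of \cite{CY} concern a different step, from the CL model to Brownian motion.

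\subsection{Tools from other fields}
Filling blocks in order of arrival is the next-fit rule of bin packing. Its long-run efficiency was studied in \cite{CSHY,Halfin}, and our corrected load is a throughput constant of that kind. The use of Doob martingales to control a number of bins goes back to \cite{RT}. Appell polynomials are a standard tool for finite-time ruin probabilities \cite{PL}. Representation formulas for the sensitivities of such probabilities are given in \cite{PW,LP}. We need bounds on these sensitivities that are uniform in all parameters, and obtain them from the Mecke formula \cite{LastPenrose} and a change of the block rate.

\subsection{Paper overview}
Section \ref{sec:CL} defines the CL model and states the properties that we need. Section \ref{sec:BSQ} defines the BSQ and states the main results. The corresponding proofs are in Sections \ref{sec:CLproofs} and \ref{sec:BSQproofs}. Section \ref{sec:conclusion} concludes.

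\section{The Cram\'er-Lundberg (CL) model}\label{sec:CL}
We measure time in mean block intervals and weight in block capacities. Blocks are found at the points $\tau_1<\tau_2<\cdots$ of a Poisson process $Z$ of rate $1$. For a function $g$ on $[0,\infty)$, define
\begin{equation}
T[g]=\min\{\tau_j:\ g(\tau_j)\le j\},\qquad \min\emptyset=\infty .
\end{equation}
This time is non-decreasing in $g$, and inserting an extra block cannot increase it. The confirmation time of the CL model is
\[
T_{y,c}=T[t\mapsto y+ct],\qquad\text{and we write}\qquad F_t(y,c)=\prob(T_{y,c}\le t).
\]
For $y\ge0$ and $c>0$, this is almost surely the ruin time of $y+ct-Z(t)$. It is convenient to allow $y<0$ as well. The relevant time scale is
\begin{equation}
\theta(y,c)=\min\Big\{(1+y^+)^2,\ \frac{1+y^+}{(1-c)^+}\Big\},
\end{equation}
where division by zero gives $\infty$. It is non-decreasing in both arguments, and $1+y^+\le\theta(y,c)\le(1+y^+)^2$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

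\begin{proposition}[Uniform sensitivity of the confirmation time]\label{prop:sens}
Let $t\ge0$ and $c>0$.
\begin{itemize}
\item[(a)] For $y\in\mathbb{R}$ and $h\ge0$,
\[
0\le F_t(y,c)-F_t(y+h,c)\le C\,\frac{\min\{h/c,\,1+h\}}{\sqrt{\theta(y,c)}} .
\]
\item[(b)] For $y\ge0$ and $0<c'\le c$,
\[
0\le F_t(y,c')-F_t(y,c)\le2\sqrt{\theta(y,c)}\,\log(c/c').
\]
\end{itemize}
\end{proposition}

The proof is given in Section \ref{sec:sens}. We turn to the density. Let $g$ be non-decreasing, right-continuous and unbounded. Its \textit{deadlines} are $r_0=0$ and $r_j=\inf\{t\ge0:g(t)>j\}$ for $j\ge1$. Almost surely, $T[g]$ is the first $\tau_j$ with $\tau_j<r_j$. In the CL model, $r_j=(j-y)^+/c$ for $j\geq 1$. Define the Appell polynomials
\begin{equation}\label{eq:appell}
A_0(t;r)=1,\qquad A_j(t;r)=\int_{r_j}^tA_{j-1}(s;r)\,ds .
\end{equation}
Note that $A_j$ is a polynomial in $(t,r_1,\dots,r_j)$.

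\begin{proposition}[The saw-tooth density]\label{prop:tooth}
On $[0,\infty)$, the time $T[g]$ has density
\begin{equation}\label{eq:density}
f(t;r)=\prob(T[g]>t,\ Z(t)=j-1)=\e^{-t}A_{j-1}(t;r),\qquad r_{j-1}\le t<r_j .
\end{equation}
Moreover, let $y\ge0$, $0<c_0\le c\le1$ and $0<h\le1$. Let $I_h$ be the set of $t\ge0$ for which the fractional part of $y+ct$ is less than $h$. Then
\begin{align}
\prob(T_{y-h,c}\ne T_{y+h,c})&\le4c_0^{-1}\e^{3/c_0}h,\label{eq:same}\\
\prob(T_{y,c}\in I_h)&\le\e^{1/c_0}h^2+\prob(Z(1/c_0)\ge y).\label{eq:gap}
\end{align}
\end{proposition}

The proof is given in Section \ref{sec:tooth}. Equation \eqref{eq:density} is a version of the classical formula in \cite{PL}.

\section{Error bounds for the batch-service queue (BSQ)}\label{sec:BSQ}
Transactions arrive according to a Poisson process of rate $a>0$. Their weights are i.i.d.\ copies of $\xi\in(0,1]$. Arrivals, weights and blocks are independent. Let $W(t)$ be the weight that arrives in $(0,t]$, and set
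\begin{equation}
c=a\expec[\xi],\qquad\varepsilon=\expec[\xi^2]/\expec[\xi].
\end{equation}
Then $\expec[W(t)]=ct$ and $\mathrm{Var}(W(t))=\varepsilon ct$. At time $0$ the mempool holds an arbitrary deterministic finite list of weights in $(0,1]$, with sum $y$. Each block takes transactions first-come-first-served (FCFS) for as long as their total weight is at most $1$. The confirmation time $T$ is the time of the first block that leaves the mempool empty. It is the same whether one tracks the cumulative weight or the transaction count.

To define the corrected parameters, cut a list $\ell$ of weights greedily into consecutive \textit{bins} of weight at most $1$. Let $b(\ell)$ be the number of bins. The \textit{packed size} of $\ell$ is $b(\ell)-1$ plus the weight of the last bin, and it is $0$ for the empty list. Let $H(s,t)$ be the number of bins of the list of arrivals in $(s,t]$. We define
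\begin{equation}
y^*=\text{packed size of the initial list},\qquad\gamma=\lim_{t\to\infty}\frac{\expec[H(0,t)]}{t}.
\end{equation}
The limit exists and $c\le\gamma\le(1+4\varepsilon)c$, see Lemma \ref{lem:pack}. The ratio $c/\gamma$ depends only on the distribution of $\xi$, and can be read as the long-run filled fraction of a block.

Miners need not pack in FCFS order. If all weights are at most $\delta$, we call a packing rule \textit{admissible} if every block has weight at most $1$, and every block that leaves the mempool non-empty has weight at least $1-\delta$. FCFS packing and greedy packing by fee are both admissible. Packing is FCFS unless we say otherwise.

For random variables in $[0,\infty]$, we write $\dK(T,T')=\sup_{t<\infty}|\prob(T\le t)-\prob(T'\le t)|$ and $\dTV(T,T')=\sup_E|\prob(T\in E)-\prob(T'\in E)|$.

\begin{theorem}[Uniform approximation of the confirmation time]\label{thm:main}
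There is an absolute constant $C$ such that the following holds for every initial list, every load $c>0$ and every distribution of $\xi$ on $(0,1]$.
\begin{itemize}
\item[(a)] Under FCFS packing,
\begin{equation}\label{eq:main}
\dK(T,T_{y^*,\gamma})\le C\sqrt{\frac{\varepsilon}{c\wedge1}} .
\end{equation}
\item[(b)] If all weights, including the initial ones, are at most $\delta$, then under any admissible packing rule
\begin{equation}\label{eq:mainb}
\dK(T,T_{y,c})\le C\bigg(\sqrt{\frac{\delta}{c\wedge1}}+\delta\sqrt{\theta(y,c)}\bigg).
\end{equation}
\end{itemize}
\end{theorem}

The remaining results use the scaling of \cite{GSKR}, which we call the \textit{large-block scaling}. Blocks have size $nK$ and rate $\lambda$, and transactions arrive at rate $\nu n$. Their weights have a fixed distribution $X$ on $(0,K]$, and the initial weights are at most $K$ too. We allow $\nu=\nu_n$ and the initial list to depend on $n$. In our units,
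\begin{equation}
\xi=\frac{X}{nK},\qquad c_n=\frac{\nu_n\expec[X]}{K\lambda},\qquad\varepsilon=\frac{2w}{n}\le\frac1n=\delta,\qquad\text{where}\quad w=\frac{\expec[X^2]}{2K\expec[X]} .
\end{equation}
We write $T^{(n)}$, $y_n$, $y_n^*$ and $\gamma_n$ for the corresponding quantities. The case $c_n=c<1$, $y_n\to y$ of Theorem \ref{thm:main}(b), combined with Proposition \ref{prop:sens}(a), gives \cite[Theorem 3.1]{GSKR}. In that case we can identify the error exactly.

\begin{theorem}[Exact error in the fluid limit]\label{thm:exact}
Consider the large-block scaling with $c_n=c\in(0,1)$ and $y_n\to y\in[0,\infty)$. For $j\ge1$, let
\[
r_j=\frac{(j-y)^+}{c},\qquad p_j=\e^{-r_j}A_{j-1}(r_j;r),\qquad\kappa_j=p_j\sqrt{\frac{w\,r_j}{\pi c}} .
\]
Then
\begin{equation}
\sqrt n\,\dK(T^{(n)},T_{y_n,c})\to\max_{j\ge1}\kappa_j\qquad\text{and}\qquad\sqrt n\,\dTV(T^{(n)},T_{y_n,c})\to\sum_{j\ge1}\kappa_j .
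\end{equation}
Both limits are positive and finite.
\end{theorem}

Intuitively, the CL density drops from $p_j$ to $0$ at each deadline $r_j>0$. The BSQ smooths these drops over windows of width of order $n^{-1/2}$, and this smoothing accounts for the whole first-order error.

\begin{remark}[Optimality of Theorem \ref{thm:main}(a)]
Take $y=1-c$, so that $r_1=1$ and $p_1=\e^{-1}$. Since $y_n^*-y_n$ and $\gamma_n-c$ are $O(1/n)$, Proposition \ref{prop:sens} gives $\dK(T_{y_n,c},T_{y_n^*,\gamma_n})=O(1/n)$. Hence the left-hand side of \eqref{eq:main} is at least $(\e^{-1}+o(1))\sqrt{\varepsilon/(2\pi c)}$. The order of \eqref{eq:main} is therefore optimal both in $\varepsilon$ and in $c\in(0,1)$.
\end{remark}

Next, we let the backlog and the load vary with $n$.

\begin{theorem}[Range of validity of the uncorrected model]\label{thm:range}
Consider the large-block scaling with arbitrary $y_n\ge0$ and with $c_n\in[c_0,1]$ for some $c_0>0$. Let $\theta_n=\theta(y_n,c_n)$.
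\begin{itemize}
\item[(a)] $\dTV(T^{(n)},T_{y_n,c_n})\to0$ if and only if $\theta_n=o(n)$.
\item[(b)] If $X$ is non-lattice, then $\dK(T^{(n)},T_{y_n,c_n})\to0$ if and only if $\theta_n=o(n^2)$.
\end{itemize}
\end{theorem}

After a time of order $n$, the noise in the arrivals is comparable to a block and blurs the saw-tooth. After a time of order $n^2$, the accumulated unused space is comparable to the fluctuations of $Z$. By Theorem \ref{thm:main}(a), the corrected model keeps a Kolmogorov error of $O(n^{-1/2})$ beyond both thresholds. This has the following consequence in heavy traffic, where $B$ denotes a standard Brownian motion.

\begin{corollary}[Diffusion limit with unused block space]\label{cor:diff}
Consider the large-block scaling with non-lattice $X$. Suppose that $y_n\to\infty$, $y_n/n\to\alpha\in[0,\infty)$ and $y_n(1-c_n)\to\rho\in\mathbb{R}$. Then, for every $t>0$,
\begin{equation}\label{eq:diff}
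\prob(T^{(n)}\le ty_n^2)\to\prob\Big(\max_{s\le t}\big(B(s)+(\rho-\alpha w)s\big)\ge1\Big).
\end{equation}
If $\rho<\alpha w$, then $\prob(T^{(n)}=\infty)\to1-\e^{-2(\alpha w-\rho)}$.
\end{corollary}

The diffusion limit in \cite[Theorem 3.2]{GSKR} concerns backlogs of order $\sqrt n$, for which $\alpha=0$. If $0<\rho<\alpha w$, then the condition $\nu_n\expec[X]<K\lambda$ holds for all large $n$, and yet with non-vanishing probability the transaction is never confirmed.

\section{Confirmation times in the CL model}\label{sec:CLproofs}
We write $\prob_\mu$ for the law under which $Z$ has rate $\mu$, and $Z^x$ for $Z$ with an extra point at $x$. The Mecke formula \cite[Theorem 4.1]{LastPenrose} states that, for measurable $\Phi\ge0$,
\begin{equation}\label{eq:mecke}
\expec\Big[\sum_j\Phi(\tau_j,Z)\Big]=\int_0^\infty\expec[\Phi(x,Z^x)]\,dx .
\end{equation}
We first record three elementary estimates.

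\begin{lemma}[The time scale $\theta$]\label{lem:basic}
Let $y\ge0$, $c>0$ and $\theta=\theta(y,c)$.
\begin{itemize}
\item[(a)] $Z(s)\le1+y+cs$ for all finite $s\le T_{y,c}$. If $\mu>c$, then $\expec_\mu[T_{y,c}]\le(1+y)/(\mu-c)$.
\item[(b)] If $y\ge3$ and $1\le v\le\theta/4$, then $\prob(T_{y,c}\le v)\le Cv^2/\theta^2$.
\item[(c)] $\prob(T_{y+1,c}>L\theta)\to0$ as $L\to\infty$, uniformly in $y\ge0$ and $c\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every block before $T_{y,c}$ satisfies $j<y+c\tau_j$, which gives the first claim. Optional stopping then yields $\mu\expec_\mu[T_{y,c}\wedge t]\le1+y+c\expec_\mu[T_{y,c}\wedge t]$. Let $t\to\infty$.

(b) We have $(1-c)^+v\le(1+y)/4\le y/2$. So $T_{y,c}\le v$ implies $\sup_{s\le v}(Z(s)-s)\ge y/2$. By Doob's inequality for the fourth power, this has probability at most $16(v+3v^2)/y^4$. Finally, $\theta^2\le16y^4$.

(c) If $\theta=(1+y)/(1-c)$, then $\expec[T_{y+1,c}]\le2\theta$ by (a). Otherwise $\theta=x^2$ with $x=1+y$, and $T_{y+1,c}\le T_{x,1}$. The family $\{T_{x,1}/x^2:x\ge1\}$ is tight. For $x\to\infty$ this follows from Donsker's theorem, and for bounded $x$ from monotonicity and the almost sure finiteness of $T_{x,1}$.
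\end{proof}

\subsection{Proof of Proposition \ref{prop:sens} -- Uniform sensitivity}\label{sec:sens}
\begin{proof}[Proof of Proposition \ref{prop:sens}(a)]
We suppress $c$ in the notation.

\medskip\noindent\textbf{A shift by one block.} We show that, for every $x\in\mathbb{R}$,
\begin{equation}\label{eq:window}
F_t(x-1)-F_t(x)=\prob(T_{x-1}\le t<T_x)\le C/\sqrt{\theta(x)} .
\end{equation}
Write $\theta=\theta(x)$. If $x<3$, then $\theta\le16$ and there is nothing to prove, so let $x\ge3$. Fix $v>0$ and $t'\ge0$, and let $\chi(Z)=\1\{T_x\le t'\}$. We always have $\chi(Z^u)\ge\chi(Z)$. On the event $\{u<T_{x-1}\le t'<T_x\}$, the extra block raises the index of the block at $T_{x-1}$ by one, so $\chi(Z^u)-\chi(Z)=1$. By \eqref{eq:mecke} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:pivot}
v\,\prob(v<T_{x-1}\le t'<T_x)\le\int_0^v\expec[\chi(Z^u)-\chi(Z)]\,du=\expec[\chi(Z)(Z(v)-v)]\le\sqrt{v\,\prob(T_x\le t')} .
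\end{equation}
Let $v_k=2^{-k-2}\theta$ for $k\ge0$, and split the event in \eqref{eq:window} according to the value of $T_{x-1}$.
\begin{itemize}
\item The part with $T_{x-1}>v_0$ has probability at most $2/\sqrt\theta$, by \eqref{eq:pivot} with $v=v_0$ and $t'=t$.
\item For $v_k\ge1$, the part with $v_{k+1}<T_{x-1}\le v_k$ has probability at most $C\sqrt{v_k}/\theta$. This follows from \eqref{eq:pivot} with $v=v_{k+1}$ and $t'=t\wedge v_k$, and Lemma \ref{lem:basic}(b). These bounds sum to at most $C/\sqrt\theta$.
\item The remaining part has $T_{x-1}\le1$. Its probability is at most $\prob(Z(1)\ge x-1)\le1/(x-1)\le2/\sqrt\theta$.
\end{itemize}
This proves \eqref{eq:window}. Summing it over $x=y+1,\dots,y+\lceil h\rceil$ gives the bound $C(1+h)/\sqrt{\theta(y)}$.

\medskip\noindent\textbf{Small shifts.} Let $x\ge y$ and $u>0$, and restart $Z$ at time $u$. If $x>1$, the first block cannot confirm the transaction, so
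\[
F_t(x)\le\prob(Z(u)=0)F_t(x+cu)+\prob(Z(u)=1)F_t(x+cu-1)+u^2 .
\]
Together with \eqref{eq:window}, this gives
\begin{equation}\label{eq:step}
F_t(x)-F_t(x+cu)\le Cu/\sqrt{\theta(y)}+u^2 .
\end{equation}
If $x\le1$, then $\theta(y)\le4$ and the left-hand side is at most $\prob(Z(u)\ge1)\le u$, so \eqref{eq:step} holds again. Take $u=h/(ck)$, sum over $x=y+icu$ with $0\le i<k$, and let $k\to\infty$. This gives the bound $Ch/(c\sqrt{\theta(y)})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sens}(b)]
We first show that, for all $y\ge0$, $c>0$ and $t\ge0$, the time $\tau=T_{y,c}$ satisfies
\begin{equation}\label{eq:score}
\expec[(Z(\tau)-\tau)\1\{\tau\le t\}]\le2\sqrt{\theta(y,c)} .
\end{equation}
By Lemma \ref{lem:basic}(a), $Z(\tau)-\tau\le1+y+(c-1)\tau$ on $\{\tau<\infty\}$. For $c\le1$, the left-hand side of \eqref{eq:score} is thus at most $1+y$. For $c<1$, it is also at most
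\[
\expec\big[(Z(\tau\wedge t)-\tau\wedge t)^2\big]^{1/2}=\expec[\tau\wedge t]^{1/2}\le\sqrt{(1+y)/(1-c)} .
\]
For $c>1$, take $\mu=2c-1$. Then $\log\mu\ge2(\mu-1)/(\mu+1)=(\mu-1)/c$. As $Z(\tau)\ge c\tau$, the likelihood ratio $\mu^{-Z(\tau)}\e^{(\mu-1)\tau}$ is at most $1$. Therefore
\[
\expec[\tau\1\{\tau\le t\}]\le\expec_\mu[\tau]\le(1+y)/(c-1),
\]
and the left-hand side of \eqref{eq:score} is at most $2(1+y)$. This proves \eqref{eq:score}.

Now let $\Psi(\mu)=\prob_\mu(T_{y,c}\le t)$ for $\mu\ge1$. Rescaling time gives $\Psi(\mu)=F_{\mu t}(y,c/\mu)\ge F_t(y,c/\mu)$. We differentiate the density $\mu^{Z(t)}\e^{-(\mu-1)t}$ of $\prob_\mu$ on $[0,t]$, apply optional stopping and rescale time again. With $\tau'=T_{y,c/\mu}$, this gives
\[
\mu\Psi'(\mu)=\expec_\mu[(Z(t)-\mu t)\1\{T_{y,c}\le t\}]=\expec[(Z(\tau')-\tau')\1\{\tau'\le\mu t\}]\le2\sqrt{\theta(y,c/\mu)}\le2\sqrt{\theta(y,c)} .
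\]
Integrating $\Psi'$ over $[1,c/c']$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tooth} -- The saw-tooth density}\label{sec:tooth}
\begin{proof}
Let $r_{j-1}\le t<r_j$. Without confirmation before $t$ we have $Z(t-)\le j-1$, and a block at $t$ then confirms the transaction if and only if $Z(t-)=j-1$. This gives the first equality in \eqref{eq:density}. The probability there is $\e^{-t}$ times the volume of $\{s_1<\dots<s_{j-1}<t:\ s_i\ge r_i\text{ for all }i\}$. By induction, this volume is $A_{j-1}(t;r)$.

For \eqref{eq:same}, let $r$ be the deadlines of $\tau=T_{y-h,c}$, and let $t\in[r_{j-1},r_j)$. Then $r_j-t\le2/c$ and $r_{j+1}-r_j=1/c$. Suppose that the event in \eqref{eq:density} is followed by no block in $(t,r_j]$ and exactly two blocks in $(r_j,r_{j+1})$. Then $\tau=\tau_{j+1}$. This continuation has probability at least $\e^{-3/c_0}/2$, so
\[
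f(t;r)\le2\e^{3/c_0}\prob(\tau=\tau_{j+1}).
\]
If $\tau=\tau_j\ne T_{y+h,c}$, then $\tau\in[r_{j-1},r_j)$ and $\tau>r_j-2h/c$. Integrating the last bound over these times and summing over $j$ gives \eqref{eq:same}.

For \eqref{eq:gap}, let $r$ be the deadlines of $T_{y,c}$. The first positive deadline is at most $1/c_0$, and $\prob(T_{y,c}\le1/c_0)\le\prob(Z(1/c_0)\ge y)$. If $r_j>0$, then $r_{j+1}=r_j+1/c$ and $I_h\cap[r_j,r_{j+1})=[r_j,r_j+h/c)$. By \eqref{eq:appell}, $A_j$ is convex on $[r_j,\infty)$ and vanishes at $r_j$. So $A_j(r_j+hx;r)\le hA_j(r_j+x;r)$ for $x\ge0$, and
\[
\int_{r_j}^{r_j+h/c}f(t;r)\,dt\le\e^{-r_j}h^2\int_{r_j}^{r_{j+1}}A_j(t;r)\,dt\le\e^{1/c_0}h^2\int_{r_j}^{r_{j+1}}f(t;r)\,dt .
\]
Summing over $j$ gives \eqref{eq:gap}.
\end{proof}

\section{Proofs of the error bounds for the BSQ}\label{sec:BSQproofs}
\subsection{Proof overview}
We first separate the transactions from the blocks. Let $G(t)$ be the packed size of the initial list followed by all arrivals in $(0,t]$. The process $G$ is non-decreasing, right-continuous and independent of $Z$, and $G(0)=y^*$. A block that leaves the mempool non-empty stops at a transaction that is present and does not fit. So before time $T$, the $j$-th block takes exactly the $j$-th bin. The mempool is emptied at the first $\tau_j$ at which the list has at most $j$ bins. In other words,
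\begin{equation}\label{eq:TG}
T=T[G].
\end{equation}
Theorem \ref{thm:main} then rests on two lemmas. The first says that $G$ stays close to a line.

\begin{lemma}[Fluctuations of the packed size]\label{lem:pack}
The limit $\gamma$ exists and $c\le\gamma\le(1+4\varepsilon)c$. Moreover:
\begin{itemize}
\item[(a)] The process $V(t)=G(t)-y^*-W(t)$ is non-decreasing, and $\expec[V(s)]\le4\varepsilon(1+cs)$.
\item[(b)] For $S(s)=\sup_{t\le s}|G(t)-y^*-\gamma t|$ and all $s\ge0$,
\[
\expec[S(s)]\le C(\varepsilon+\sqrt{\varepsilon cs})\qquad\text{and}\qquad\expec[S(s)^2]\le C\varepsilon(1+cs).
\]
\item[(c)] In the large-block scaling with non-lattice $X$, we have $n(\gamma_n/c_n-1)\to w$.
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{sec:pack}.\end{proof}

The second says that fluctuations of this size have a uniformly small effect on the confirmation time.

\begin{lemma}[Random perturbations of the CL model]\label{lem:transfer}
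Let $y\ge0$ and $c,\beta>0$. Let $g$ be a random right-continuous function, independent of $Z$, such that
\[
\expec\Big[\sup_{t\le s}|g(t)-y-ct|\Big]\le\beta+\sqrt{\beta cs}\qquad\text{for all }s\ge0 .
\]
Then $\dK(T[g],T_{y,c})\le C\sqrt{\beta/(c\wedge1)}$.
\end{lemma}
\begin{proof}See Section \ref{sec:transfer}.\end{proof}

We also use that $\theta$ is stable under small changes of its arguments. For $y\ge0$ and $\theta=\theta(y,c)$,
\begin{equation}\label{eq:stable}
|y'-y|\le\frac{\sqrt\theta}{2},\quad\Big|\frac{c'}{c}-1\Big|\le\frac1{2\sqrt\theta}\qquad\Longrightarrow\qquad\frac\theta6\le\theta(y',c')\le8\theta .
\end{equation}
Indeed, $1/\theta=\max\{(1+y)^{-2},(1-c)^+/(1+y)\}$ and $|(1-c')^+-(1-c)^+|\le|c'/c-1|$. As $\sqrt\theta\le1+y$, replacing $c$ by $c'$ changes $1/\theta$ by at most $1/(2\theta)$. Replacing $y$ by $y'$ changes $1+y^+$ by a factor of at most $2$, and hence the time scale by a factor of at most $4$.

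\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Since $c\le\gamma$, Lemma \ref{lem:pack}(b) shows that Lemma \ref{lem:transfer} applies to $G$, with parameters $(y^*,\gamma)$ and $\beta=C\varepsilon$. The claim follows from \eqref{eq:TG}.

(b) Write $\theta=\theta(y,c)$. We may assume that $\delta\sqrt\theta\le1/4$. If the $j$-th block empties the mempool, then $y+W(\tau_j)\le j$. If none of the first $j$ blocks does, then $y+W(\tau_j)>j(1-\delta)$. Hence
\[
T[y+W]\le T\le T[(y+W)/(1-\delta)].
\]
Let $y'=y/(1-\delta)$ and $c'=c/(1-\delta)$. Doob's inequality gives $\expec[\sup_{t\le s}|W(t)-ct|]\le2\sqrt{\delta cs}$. By Lemma \ref{lem:transfer}, the two outer times are within Kolmogorov distance $C\sqrt{\delta/(c\wedge1)}$ of $T_{y,c}$ and $T_{y',c'}$, respectively.

It remains to compare these two CL models. Proposition \ref{prop:sens}(b) and \eqref{eq:stable} give $\dK(T_{y,c},T_{y,c'})\le C\delta\sqrt\theta$. Next, $h=y'-y\le2\delta\theta$ and $\min\{h/c,1+h\}\le\sqrt{h/c}+h$. So Proposition \ref{prop:sens}(a) gives $\dK(T_{y,c'},T_{y',c'})\le C(\sqrt{\delta/c}+\delta\sqrt\theta)$.
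\end{proof}

In the large-block scaling, every bin but the last has weight above $1-1/n$, so $y_n\le y_n^*\le y_n/(1-1/n)$. For $c_n\le1$ and $n\ge2$, Lemma \ref{lem:pack} therefore gives
\begin{equation}\label{eq:Sn}
\|S_n(s)\|_2\le C\bigg(\sqrt{\frac{1+s}{n}}+\frac{y_n+s}{n}\bigg),\qquad\text{where}\quad S_n(s)=\sup_{t\le s}|G(t)-y_n-c_nt| .
\end{equation}
We use this estimate for Theorems \ref{thm:exact} and \ref{thm:range}, which are proved in Sections \ref{sec:exact} and \ref{sec:range}. The corollary can be proved at once.

\begin{proof}[Proof of Corollary \ref{cor:diff}]
Since $c_n\to1$, Theorem \ref{thm:main}(a) allows us to replace $T^{(n)}$ by $T_{y_n^*,\gamma_n}$ in both claims. We have $y_n^*/y_n\to1$ and, by Lemma \ref{lem:pack}(c), $y_n(1-\gamma_n)\to\rho-\alpha w$. Hence $(Z(y_n^2s)-\gamma_ny_n^2s)/y_n$ converges as a process to $B(s)+(\rho-\alpha w)s$, which gives \eqref{eq:diff}.

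Let $\rho<\alpha w$. Letting $t\to\infty$ in \eqref{eq:diff} shows that $\liminf_n\prob(T^{(n)}<\infty)\ge\e^{-2(\alpha w-\rho)}$. For large $n$ we have $\gamma_n>1$, and the positive root $z_n$ of $\e^z-1=\gamma_nz$ satisfies $z_n\sim2(\gamma_n-1)$. The martingale $\exp(z_n(Z(t)-\gamma_nt))$ gives $\prob(T_{y_n^*,\gamma_n}<\infty)\le\e^{-z_ny_n^*}\to\e^{-2(\alpha w-\rho)}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pack} -- Fluctuations of the packed size}\label{sec:pack}
\begin{proof}
Let $(\mathcal F_t)$ be the filtration of the arrivals and their weights.

\medskip\noindent\textbf{Near-additivity.} The greedy rule minimises the number of consecutive bins, because by induction its $j$-th cut comes no earlier than that of any other feasible partition. Partitions of two lists can be concatenated. Conversely, a partition of the concatenated list can be cut at the junction at the cost of at most one bin. Hence
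\begin{equation}\label{eq:add}
b(\ell)+b(\ell')-1\le b(\ell\ell')\le b(\ell)+b(\ell').
\end{equation}
Thus the non-decreasing function $m(t)=\expec[H(0,t)]$ is subadditive, and $m-1$ is superadditive. By Fekete's lemma $\gamma$ exists, and
\begin{equation}\label{eq:fekete}
\gamma t\le m(t)\le\gamma t+1 .
\end{equation}
Since $\lceil G(t)\rceil$ is the number of bins at time $t$, Equation \eqref{eq:add} also gives
\begin{equation}\label{eq:GH}
|G(t)-y^*-H(0,t)|\le2 .
\end{equation}

\medskip\noindent\textbf{Unused space.} Number the bins $1,2,\dots$, starting from the last bin of the initial list, or from an empty bin if that list is empty. Let $\sigma_j$ be the time at which bin $j$ is opened, with $\sigma_1=0$. Let $U_j$ be the space left in bin $j$ when it is closed, at time $\sigma_{j+1}$. Then $V(t)=\sum_jU_j\1\{\sigma_{j+1}\le t\}$.

Let $x$ be the free space in bin $j$ at time $\sigma_j$. Given $\mathcal F_{\sigma_j}$, the variable $U_j$ is the age at $x$ of a renewal process with increments $\xi$. It is at most the increment that straddles $x$. Let $\mathcal U$ be the renewal measure, including the atom at $0$. Lorden's inequality \cite{Lorden} states that the mean overshoot of any level is at most $\expec[\xi^2]/\expec[\xi]=\varepsilon$. With Wald's identity it gives $\mathcal U((x-z,x])\le\mathcal U([0,z])\le(z+\varepsilon)/\expec[\xi]$. Therefore
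\[
\expec[U_j\mid\mathcal F_{\sigma_j}]\le\int z\,\mathcal U((x-z,x])\,\prob(\xi\in dz)\le\frac{\expec[\xi(\xi+\varepsilon)]}{\expec[\xi]}=2\varepsilon .
\]
Two consecutive bins weigh more than $1$ together, and bins $2,3,\dots$ contain only new arrivals. So at most $2+2W(s)$ indices satisfy $\sigma_j\le s$. It follows that
\[
\expec[V(s)]\le\sum_j\expec[U_j\1\{\sigma_j\le s\}]\le4\varepsilon(1+cs),
\]
which is (a). Since $W(t)\le H(0,t)\le W(t)+V(t)+2$, we also obtain $c\le\gamma\le(1+4\varepsilon)c$.

\medskip\noindent\textbf{Short times.} Let $s\le d:=1/(\varepsilon c)$. By (a), $\expec[V(s)]\le8$ for every initial list. We have
\[
V(s)^2=\sum_jU_j\1\{\sigma_{j+1}\le s\}\big(U_j+2(V(s)-V(\sigma_{j+1}))\big).
\]
As $U_j\le1$, the strong Markov property at the times $\sigma_{j+1}$ gives $\expec[V(s)^2]\le17\,\expec[V(s)]$. Furthermore,
\[
S(s)\le\sup_{t\le s}|W(t)-ct|+V(s)+4\varepsilon cs ,
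\]
and the first term has second moment at most $4\varepsilon cs$ by Doob's inequality. Since $\varepsilon cs\le\sqrt{\varepsilon cs}$, both bounds in (b) follow.

\medskip\noindent\textbf{Long times.} Let $s>d$ and $k=\lceil s/d\rceil\le2\varepsilon cs$. Write $\Delta(t)=G(t)-y^*-\gamma t$, and define
\[
O_i=\sup_{(i-1)d\le t\le id}|\Delta(t)-\Delta((i-1)d)|,\qquad M_i=\expec[H(0,kd)\mid\mathcal F_{id}]-\gamma kd .
\]
The short-time bound holds for every initial list, so $\expec[O_i^2]\le C$. The variable $H(id,kd)$ is independent of $\mathcal F_{id}$. Hence \eqref{eq:add} and \eqref{eq:fekete} give $|M_i-H(0,id)+\gamma id|\le1$ for $0\le i\le k$. By \eqref{eq:GH}, $|M_i-\Delta(id)|\le3$. The martingale $(M_i)$ therefore satisfies $|M_0|\le1$ and $|M_i-M_{i-1}|\le O_i+6$. Orthogonality of its increments and Doob's inequality yield $\expec[\max_{i\le k}M_i^2]\le Ck$. Also $\expec[\max_{i\le k}O_i^2]\le\sum_{i\le k}\expec[O_i^2]\le Ck$. Since
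\[
S(s)\le3+\max_{i\le k}|M_i|+\max_{i\le k}O_i,
\]
we conclude that $\expec[S(s)^2]\le C\varepsilon cs$. This completes the proof of (b).

\medskip\noindent\textbf{The corrected load.} For (c), start from the empty list. Given $\mathcal F_{\sigma_j}$, the variable $nKU_j$ is the age of a renewal process with increments $X$ at a level of at least $(n-1)K$. By the key renewal theorem, the mean age tends to $\expec[X^2]/(2\expec[X])=Kw$ as the level grows. So there are constants $e_n\to0$ with $|n\expec[U_j\mid\mathcal F_{\sigma_j}]-w|\le e_n$ for all $j$.

Fix a large $n$. By the strong law for bounded martingale differences, the limit points of $k^{-1}\sum_{j\le k}U_j$ lie almost surely between $(w-e_n)/n$ and $(w+e_n)/n$. Moreover, $H(0,t)-\sum_{j\le H(0,t)}U_j=W(t)+O(1)$ and $W(t)/t\to c_n$. Hence the limit points of $H(0,t)/t$ lie between the two numbers $c_n/(1-(w\pm e_n)/n)$. As $H(0,t)\le2+2W(t)$, the family $\{H(0,t)/t:t\ge1\}$ is uniformly integrable. So $\gamma_n$ lies between the same two numbers, which proves (c).
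\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer} -- Random perturbations of the CL model}\label{sec:transfer}
\begin{proof}
We enclose $g$ between two random lines that are chosen to fit best at times of order $\theta=\theta(y,c)$. Let $\bar c=c\wedge1$. We may assume that $\beta\le\bar c$. Define
\[
\eta=\sup_{t\ge0}\frac{|g(t)-y-ct|}{\bar c\sqrt\theta+ct/\sqrt\theta},\qquad s_k=\frac{2^k\bar c\,\theta}{c}\quad(k\ge0).
\]
The denominator is at least $2^{k-1}\bar c\sqrt\theta$ on $[s_{k-1},s_k]$, where $s_{-1}=0$. Since $cs_k\ge\beta$, the supremum of the numerator over $[0,s_k]$ has mean at most $2\sqrt{\beta cs_k}$. Thus
\begin{equation}\label{eq:eta}
\expec[\eta]\le\sum_{k\ge0}\frac{2\sqrt{2^k\beta\bar c\,\theta}}{2^{k-1}\bar c\sqrt\theta}\le14\sqrt{\beta/\bar c} .
\end{equation}
Condition on $g$ and suppose that $\eta\le1/2$. Set $y_\pm=y\pm\eta\bar c\sqrt\theta$ and $c_\pm=c(1\pm\eta/\sqrt\theta)$. Both $g(t)$ and $y+ct$ lie between $y_-+c_-t$ and $y_++c_+t$ for all $t$. Since $g$ is independent of $Z$,
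\[
|\prob(T[g]\le t\mid g)-F_t(y,c)|\le F_t(y_-,c_-)-F_t(y_+,c_+).
\]
Move from $(y_-,c_-)$ to $(y,c_-)$, then to $(y,c_+)$, and then to $(y_+,c_+)$. By Proposition \ref{prop:sens} and \eqref{eq:stable}, the right-hand side is at most
\[
C\,\frac{\eta\bar c\sqrt\theta}{c\sqrt\theta}+C\sqrt\theta\,\log\frac{c_+}{c_-}\le C\eta .
\]
If $\eta>1/2$, the left-hand side is trivially at most $2\eta$. Taking expectations and using \eqref{eq:eta} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact} -- Exact error in the fluid limit}\label{sec:exact}
\begin{proof}
In this proof, constants may depend on $c$, $X$ and $\sup_ny_n$. Let $R_j$ be the deadlines of $G$, and let $r_j^n=(j-y_n)^+/c$. By \eqref{eq:TG} and \eqref{eq:density}, $T^{(n)}$ has density $\expec[f(t;R)]$, while $T_{y_n,c}$ has density $f(t;r^n)$. Fix $L$ and $J\ge1$ with $r_J<L<r_{J+1}$, and let $\bar R_j=R_j\wedge L$. We expand the densities on $[0,L]$, and then show that later times contribute little.

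\medskip\noindent\textbf{Fluctuations of the deadlines.} If $s>r_j^n$, then
\begin{equation}\label{eq:dead}
|R_j\wedge s-r_j^n|\le S_n(s)/c .
\end{equation}
This follows from $G(t)\le j$ for $t<R_j$, together with $G(R_j)\ge j$ and $R_j\ge0$. By \eqref{eq:Sn}, the variables $\zeta_{j,n}=\sqrt n(\bar R_j-r_j^n)$, $j\le J$, are therefore bounded in $L^2$. By Chebyshev's inequality, also $\prob(R_{J+1}\le L)=O(1/n)$.

Lemma \ref{lem:pack}(a) shows that $\sup_{t\le L}|G(t)-y_n-W(t)|$ has mean $O(1/n)$. Since $\mathrm{Var}(W(t))=2wct/n$, Donsker's theorem shows that $\sqrt n(G(t)-y_n-ct)$ converges as a process on $[0,L]$ to $\sqrt{2wc}\,B(t)$. If $r_j>0$, then $R_j\to r_j$ in probability. The jumps of $G$ are at most $2/n$, so on $\{R_j>0\}$ and for large $n$,
\[
c(R_j-r_j^n)=-(G(R_j)-y_n-cR_j)+O(1/n).
\]
If $r_j=0$, then \eqref{eq:dead} with arbitrarily small $s$ shows that $\zeta_{j,n}\to0$ in probability. In both cases $\zeta_{j,n}$ converges in distribution to $\mathcal N(0,2wr_j/c)$. By uniform integrability,
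\begin{equation}\label{eq:zeta}
\expec[\zeta_{j,n}]\to0\qquad\text{and}\qquad\expec[\zeta_{j,n}^{\pm}]\to\sqrt{wr_j/(\pi c)} .
\end{equation}

\medskip\noindent\textbf{Expansion of the density.} For $q\in[0,L]^J$, let
\[
D_j(t;q)=\e^{-t}\big(A_j(t;q)-A_{j-1}(t;q)\big),\qquad f^J(t;q)=\e^{-t}+\sum_{j\le J}\1\{t\ge q_j\}D_j(t;q).
\]
The sum telescopes. So on $[0,L)$ we have $f(\cdot;r^n)=f^J(\cdot;r^n)$ for large $n$, and $f(\cdot;R)=f^J(\cdot;\bar R)$ on the event $\{R_{J+1}>L\}$. The complementary event contributes $O(1/n)$, because $f$ and $f^J$ are bounded.

Each $D_j$ is smooth in $(t,q)$, and $D_j(q_j;q)=-p_j(q)$, where $p_j(q)=\e^{-q_j}A_{j-1}(q_j;q)$. The change in the $j$-th summand when $q$ is replaced by $q'$ is
\[
\big(\1\{t\ge q_j'\}-\1\{t\ge q_j\}\big)D_j(t;q')+\1\{t\ge q_j\}\big(D_j(t;q')-D_j(t;q)\big).
\]
Taylor's theorem therefore gives, uniformly in $q,q'\in[0,L]^J$,
\[
f^J(t;q')-f^J(t;q)=\sum_{j\le J}p_j(q)\big(\1\{t\ge q_j\}-\1\{t\ge q_j'\}\big)+\sum_{j\le J}(q_j'-q_j)\,l_j(t;q)+O(|q'-q|^2),
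\]
where the functions $l_j$ are bounded and the error is measured in $L^1[0,L]$. Take $q=r^n$ and $q'=\bar R$, and take expectations. By \eqref{eq:zeta}, the linear term is $o(n^{-1/2})$. Thus, in $L^1[0,L]$,
\[
\expec[f(\cdot;R)]-f(\cdot;r^n)=\sum_{j\le J}p_j(r^n)\psi_{j,n}+o(n^{-1/2}),\qquad\psi_{j,n}(t)=\1\{t\ge r_j^n\}-\prob(\bar R_j\le t).
\]
The function $\sqrt n\,\psi_{j,n}$ is non-positive to the left of $r_j^n$, with integral $-\expec[\zeta_{j,n}^-]$. It is non-negative to the right, with integral $\expec[\zeta_{j,n}^+]$. By the $L^2$ bound, its $L^1$ norm outside any fixed neighbourhood of $r_j$ tends to $0$. The positive deadlines are distinct, $\kappa_j=0$ when $r_j=0$, and $p_j(r^n)\to p_j$. So \eqref{eq:zeta} gives
\begin{equation}\label{eq:local}
\begin{aligned}
\sqrt n\int_0^L\big|\expec[f(t;R)]-f(t;r^n)\big|\,dt&\to2\sum_{j\le J}\kappa_j,\\
\sqrt n\,\sup_{t\le L}\big|\prob(T^{(n)}\le t)-F_t(y_n,c)\big|&\to\max_{j\le J}\kappa_j .
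\end{aligned}
\end{equation}

\medskip\noindent\textbf{Late confirmations.} Let $\eta=\sup_{t\ge0}|G(t)-y_n-ct|/(1+t)$. Since $\eta\le\sum_{k\ge0}2^{1-k}S_n(2^k)$, Equation \eqref{eq:Sn} gives $\|\eta\|_2=O(n^{-1/2})$. Both $T^{(n)}$ and $T_{y_n,c}$ lie between the times $T_\pm=T[t\mapsto y_n+ct\pm\eta(1+t)]$. So the difference of their laws, restricted to $(L,\infty]$, has total mass at most $2\prob(T_-\ne T_+,\,T_+>L)$ in absolute value.

The event $\{\eta>(1-c)/2\}$ has probability $O(1/n)$. Condition on $G$ outside this event. Then $c+\eta\le(1+c)/2<1$. By Lemma \ref{lem:basic}(a) and a Chernoff bound, $\prob(T_+>s\mid G)\le C\e^{-\omega s}$ for a constant $\omega>0$. If $T_-\ne T_+$, then the block at $T_-$ precedes $T_+$ and falls in the set
\[
E=\{t\ge0:\ \mathrm{dist}(y_n+ct,\mathbb{Z})\le\eta(1+t)\}.
\]
The set $E\cap[k,k+1]$ has length at most $2\eta(k+2)/c$. An extra block cannot increase $T_+$, so \eqref{eq:mecke} gives
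\[
\prob(T_-\ne T_+,\,T_+>L\mid G)\le\int_E\prob(T_+>t\vee L\mid G)\,dt\le C\eta\sum_{k\ge0}(k+2)\e^{-\omega(k\vee L)} .
\]
Consequently $\limsup_n\sqrt n\,\prob(T_-\ne T_+,\,T_+>L)\to0$ as $L\to\infty$.

\medskip\noindent\textbf{Combining the results.} Letting $L\to\infty$ in \eqref{eq:local} gives both limits. They are finite because $p_j\le\prob(T_{y,c}\ge r_j)$ for $r_j>0$, and this probability decays exponentially in $j$. They are positive because $j=\lfloor y\rfloor+1$ has $r_j>0$ and $p_j=\e^{-r_j}r_j^{j-1}/(j-1)!$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:range} -- Range of validity}\label{sec:range}
In this section, constants may depend on $c_0$ and on the distribution of $X/K$.

\begin{proof}[Proof of Theorem \ref{thm:range}(a)]
\textbf{Sufficiency.} Let $\theta_n=o(n)$, and fix $h\in(0,1]$ and $L>0$. On the event $\{S_n(L\theta_n)\le h,\ T_{y_n+1,c_n}\le L\theta_n\}$, both $T^{(n)}$ and $T_{y_n,c_n}$ lie between $T_{y_n-h,c_n}$ and $T_{y_n+h,c_n}$. By \eqref{eq:same},
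\[
\prob(T^{(n)}\ne T_{y_n,c_n})\le\prob(S_n(L\theta_n)>h)+\prob(T_{y_n+1,c_n}>L\theta_n)+Ch .
\]
The first term tends to $0$ by \eqref{eq:Sn}, since $y_n\le\theta_n$. Now let $L\to\infty$, using Lemma \ref{lem:basic}(c), and let $h\to0$.

\medskip\noindent\textbf{Necessity.} Suppose that the total variation distance tends to $0$, while $\theta_n/n$ is bounded away from $0$ along a subsequence. We work along this subsequence, on which $y_n\to\infty$. Let $I_h$ be as in Proposition \ref{prop:tooth}, with parameters $(y_n,c_n)$. By \eqref{eq:gap},
\begin{equation}\label{eq:upper}
\limsup_n\prob(T^{(n)}\in I_h)\le\e^{1/c_0}h^2 .
\end{equation}
We show that the BSQ cannot avoid $I_h$ so well. By Lemma \ref{lem:basic}(b), there is a constant $\omega>0$ such that $s=\omega n$ satisfies $\prob(T_{y_n,c_n}\le s)\le1/4$ for large $n$. As $c_n\le1$, the time $T_{y_n,c_n}$ is almost surely finite. Hence $\prob(s<T^{(n)}<\infty)\ge1/2$ for large $n$.

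Arrivals and blocks together form a marked Poisson process of rate $\Lambda=1+c_nnK/\expec[X]\le Cn$. For $u\in[0,1/c_n]$, transform this process by stretching $[0,s]$ linearly onto $[0,s+u]$ and delaying all later points by $u$. The order of events is unchanged, so a confirmation after time $s$ is delayed by exactly $u$. The transformed process is again Poisson, with its intensity multiplied by $q=s/(s+u)$ on $[0,s+u]$. Its likelihood ratio $\mathcal L$ with respect to the original law satisfies
\[
\expec[\mathcal L^4]=\exp\big\{\Lambda(s+u)\big(q^4-1-4(q-1)\big)\big\}\le\exp\{6\Lambda u^2/s\}\le C_1^4 .
\]
Here we used $q^4-1-4(q-1)\le6(1-q)^2$, and $C_1$ does not depend on $n$, $u$ or $h$. H\"older's inequality gives
\[
\prob(s<T^{(n)}<\infty,\ T^{(n)}+u\in I_h)\le\expec[\mathcal L\,\1\{T^{(n)}\in I_h\}]\le C_1\prob(T^{(n)}\in I_h)^{3/4}.
\]
For each $t\ge0$, a fraction $h$ of the values $u\in[0,1/c_n]$ satisfies $t+u\in I_h$. Averaging over $u$ and using \eqref{eq:upper}, we find $h/2\le C_1(\e^{1/c_0}h^2)^{3/4}$. This is false for small $h$.
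\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}(b)]
Sufficiency follows from \eqref{eq:mainb} with $\delta=1/n$. For necessity, we work along a subsequence on which $\theta_n/n^2$ is bounded away from $0$. By Lemma \ref{lem:pack}(c), there is an $x_0>0$ with $\gamma_n\ge c_n+x_0/\sqrt{\theta_n}$ for large $n$. For $x\ge0$, let
\[
\pi_n(x)=F_{\theta_n}\big(y_n,\,c_n+x/\sqrt{\theta_n}\big).
\]
Theorem \ref{thm:main}(a) and $y_n^*\ge y_n$ give $\prob(T^{(n)}\le\theta_n)\le\pi_n(x_0)+o(1)$. Hence
\[
\dK(T^{(n)},T_{y_n,c_n})\ge\pi_n(0)-\pi_n(x_0)-o(1).
\]
It suffices to show that, along a further subsequence, $\pi_n$ converges to a strictly decreasing function.

Let $B_n(s)=(Z(\theta_ns)-\theta_ns)/\sqrt{\theta_n}$, which converges as a process to $B$. Put $u_n=y_n/\sqrt{\theta_n}$ and $\rho_n=(1-c_n)\sqrt{\theta_n}$. Then
\[
\pi_n(x)=\prob\Big(\max_{s\le1}\big(B_n(s)+(\rho_n-x)s\big)\ge u_n\Big).
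\]
By the definition of $\theta_n$, we have $\liminf_nu_n\ge1$ and $0\le\rho_n\le u_n+\theta_n^{-1/2}$. If $u_n$ has a bounded subsequence, we may assume that $u_n\to u\ge1$ and $\rho_n\to\rho$. Then $\pi_n(x)\to\prob(\max_{s\le1}(B(s)+(\rho-x)s)\ge u)$, which is strictly decreasing in $x$.

Otherwise $u_n\to\infty$. For large $n$ we then have $\theta_n=(1+y_n)/(1-c_n)$, so $\rho_n=u_n+\theta_n^{-1/2}\to\infty$. As $B$ is continuous,
\[
\pi_n(x)=\prob\Big(\max_{s\le1}\big(B_n(s)-xs-\rho_n(1-s)\big)\ge-\theta_n^{-1/2}\Big)\to\prob(B(1)\ge x).
\]
This limit is strictly decreasing too.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have replaced the fluid limit for Bitcoin confirmation times by an error bound of optimal order. Under FCFS packing, and after a correction for unused block space, one bound covers every backlog and every weight distribution, in underload, in heavy traffic and in overload. We have not tried to obtain a good numerical value for its constant. For a fixed backlog and a fixed load below $1$, Theorem \ref{thm:exact} supplies the exact asymptotic constants.

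In the large-block scaling with loads in $[c_0,1]$, the uncorrected model has two thresholds. Its saw-tooth density stops being accurate when confirmation times reach order $n$. For non-lattice weights, its distribution function stops being accurate at order $n^2$, and the correction removes this second limitation.

\end{document}
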